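# On the impossibility of non-trivial accuracy under equal-opportunity: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal-opportunity (EO) was designed as a fairness notion that leaves room for accurate prediction. Nevertheless, Pinzón, Palamidessi, Piantanida and Valencia proved that for some probabilistic data sources, no predictor satisfying EO outperforms the best constant classifier. Their proof derives five constraints from a geometric optimization problem and solves them with a randomized algorithm.

In this paper we prove their theorem with a single independence argument. When the label is a noisy copy of the protected feature and the other features are independent of both, EO makes the prediction independent of the label. This gives a stronger statement: on every admissible domain, EO can lower the best accuracy from $1-\varepsilon$ to $1/2$. A separate short calculation covers sources with informative features, including all those generated in the original proof.

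## I. Introduction

A basic question about any fairness constraint is how much accuracy it can cost. Equal-opportunity [3] asks for the same true positive rate in two groups. A perfect classifier meets this requirement, so EO costs nothing when the input determines the label. Constant classifiers meet it too, so at worst EO leaves nothing better than a constant.

Pinzón et al. [1] showed that this worst case occurs. Their main theorem concerns an arbitrary essential domain $\mathcal X\subseteq\mathbb R^d$ (Definition 1) with at least two points. It provides a data source with essential range $\mathcal X\times\{0,1\}^2$ on which every EO predictor, even a randomized one, is at most as accurate as the best constant.

Read literally, this statement holds for a label independent of the input, where nothing can be learned at all. Its real content is that EO is responsible for the loss: in the sources of [1], an unconstrained classifier does beat the constants. We make this requirement part of the statement.

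The paper makes two contributions.

1. We prove the theorem in a few lines, on all essential domains and for all randomized predictors (Theorem 1). The accuracy lost to EO can be made arbitrarily close to $1/2$, which is optimal.
2. We give a short direct proof of a sufficient condition for incompatibility (Theorem 2). It applies to the whole family of sources built in the original proof.

The two proofs are independent of each other, and neither relies on a cited result.

## II. Related works

The proof in [1] splits the input space into three regions and represents predictors as points of a box, in which EO defines a plane. It finds five constraints under which a constant classifier is optimal on that plane. It then gives a randomized algorithm that solves the constraints, proves the algorithm correct, and transfers its output to $\mathcal X$ through a Voronoi partition. In contrast, our proof of Theorem 1 has no partition, optimization problem or system of inequalities.

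The distribution we use has several precedents. The extreme case $Y=A$ is the standard example against statistical parity [3], [6]. It cannot be used for EO, because one group has no positive labels and its true positive rate is undefined. The noisy version belongs to a family that appears in [1] itself, with $q(x,a)=1/2\pm c(x)$. There it serves only to show that two particular predictors violate EO.

The closest argument is Example 1 of Woodworth et al. [5], in which $A$ is a noisy copy of a uniform label. They show that post-processing the classifier $\hat Y=A$ to satisfy equal-odds yields error $1/2$, although their source does have an accurate fair classifier. We use the same law for $(A,Y)$. Also for equal-odds, Zhong and Tandon [7] bound accuracy in terms of the group whose features are least informative, and van Rooyen [8] gives an example in which a constraint of this type raises the risk from $\varepsilon$ to $1/2$. Equal-odds constrains false positive rates as well, so an impossibility result for it does not imply one for EO. Our observation is that, with independent features, the true positive constraint alone forces the prediction to be independent of the label.

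Finally, the journal version [2] of [1] characterizes the sources for which EO and non-trivial accuracy are compatible, and optimal EO classifiers are known to be group-dependent threshold rules [3], [9], [10]. Theorem 2 can be read as an explicit weak-duality bound for that optimization problem. We include it for its short proof and do not claim that its condition is new. Our comparison of proofs refers to the arXiv text of [1]; we have not examined the full text of the later versions.

## III. Preliminaries

We work in the setting of [1].

### Data source

A *data source* is a random triple $(X,A,Y)$, with non-protected features $X\in\mathbb R^d$, protected feature $A\in\{0,1\}$ and label $Y\in\{0,1\}$. We write
$$Q=q(X,A)=\mathbb P(Y=1\mid X,A),\qquad p_a=\mathbb P(Y=1,A=a).$$
We require $p_0,p_1>0$, so that EO is defined.

### Classifiers and predictors

A *predictor* is $\hat Q=\hat q(X,A)$, for a measurable function $\hat q:\mathbb R^d\times\{0,1\}\to[0,1]$. Its *classifier* $\hat Y\in\{0,1\}$ outputs $1$ with probability $\hat Q$, using fresh randomness:
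$$\mathbb P(\hat Y=1\mid X,A,Y)=\hat q(X,A).$$

### Evaluation metrics

The *accuracy* and the *opportunity-difference* are
$$
\begin{aligned}
\operatorname{acc}(\hat Q)&=\mathbb P(\hat Y=Y),\\
\operatorname{oppDiff}(\hat Q)&=\mathbb P(\hat Y=1\mid A=1,Y=1)-\mathbb P(\hat Y=1\mid A=0,Y=1).
\end{aligned}
$$
EO is the condition $\operatorname{oppDiff}(\hat Q)=0$. The *trivial accuracy* [4] is that of the best constant classifier,
$$\tau=\max\{\mathbb P(Y=0),\mathbb P(Y=1)\}.$$
Predictors whose accuracy exceeds $\tau$ are *non-trivial*.

## IV. Strong impossibility result

We first recall the class of domains used in [1].

**Definition 1.** A point lies in the *essential range* of a random vector if the vector falls with positive probability in every open ball centered at that point. An *essential domain* is a set that is the essential range of some random vector.

**Theorem 1.** *Let $\mathcal X\subseteq\mathbb R^d$ be an essential domain and let $0<\varepsilon<1/2$. There is a data source with essential range $\mathcal X\times\{0,1\}^2$ and $\tau=1/2$ such that*

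1. *some predictor has accuracy $1-\varepsilon$, and*
2. *every predictor that satisfies EO has accuracy exactly $\tau$.*

*Proof.* Let $A$ be a fair coin, and obtain $Y$ by flipping $A$ independently with probability $\varepsilon$. Let $X$ have essential range $\mathcal X$ and be independent of $(A,Y)$. All four values of $(A,Y)$ have positive probability, so by independence the essential range of $(X,A,Y)$ is $\mathcal X\times\{0,1\}^2$. The label is a fair coin, so $\tau=1/2$. The classifier $\hat Y=A$ has accuracy $1-\varepsilon$.

Now take any predictor. Since $X$ is independent of $(A,Y)$,
$$\mathbb P(\hat Y=1\mid A=a,Y=y)=\mathbb E[\hat q(X,a)]=:t_a,\tag{1}$$
which does not depend on $y$. EO says that $t_0=t_1$, so that it does not depend on $a$ either. Then $\hat Y$ is independent of the fair coin $Y$, and agrees with it with probability $1/2$. ∎

Theorem 1 contains the main theorem of [1] and drops the hypothesis $|\mathcal X|\ge2$. The loss of accuracy is $1/2-\varepsilon$. No source can lose more than $1/2$, because the best constant satisfies EO and has accuracy at least $1/2$.

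As a remark, (1) also gives the exact trade-off for this source when EO is relaxed. Since $\operatorname{oppDiff}(\hat Q)=t_1-t_0$, summing over the four values of $(A,Y)$ yields, for every predictor,
$$
\operatorname{acc}(\hat Q)=\frac{1-\varepsilon}{2}(1+t_1-t_0)+\frac{\varepsilon}{2}(1-t_1+t_0)
=\frac12+\Big(\frac12-\varepsilon\Big)\operatorname{oppDiff}(\hat Q).
$$
Thus tolerating an opportunity-difference of $\delta$ gains at most $\delta/2$ in accuracy.

## V. Sufficiency condition for incompatibility

The proof of the main theorem is complete. However, the sources of [1] have two further properties that its statement does not mention: $X$ is informative about $Y$ given $A$, and a constant is the only optimal EO classifier. In this section we recover these properties, again without geometry.

The idea is that a classifier beats the constant $1$ only if more than half of its rejections are correct. Under EO, rejecting positives in one group forces it to reject the same fraction of positives in the other, and this can make too many rejections wrong.

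**Theorem 2.** *Let $(X,A,Y)$ be a data source, and let $m_0,m_1>0$ satisfy $Q\ge m_a$ almost surely on $\{A=a\}$. Put*
$$\kappa=\sum_{a\in\{0,1\}}p_a\Big(2-\frac1{m_a}\Big).$$
*If $\kappa\ge0$, every EO predictor has accuracy at most $\mathbb P(Y=1)\le\tau$. If $\kappa>0$, an EO predictor attains accuracy $\mathbb P(Y=1)$ only when $\hat Y=1$ almost surely.*

*Proof.* Under EO, the rate $r=\mathbb P(\hat Y=0\mid A=a,Y=1)$ is the same for both groups, and
$$r\,p_a=\mathbb E\big[(1-\hat Q)\,Q\,\mathbf 1_{\{A=a\}}\big]\ \ge\ m_a\,\mathbb P(\hat Y=0,A=a).\tag{2}$$
Therefore
$$
\begin{aligned}
\operatorname{acc}(\hat Q)-\mathbb P(Y=1)
&=\mathbb P(\hat Y=0)-2\,\mathbb P(\hat Y=0,Y=1)\\
&\le\sum_a\frac{r\,p_a}{m_a}-2\sum_a r\,p_a=-\kappa r.
\end{aligned}
$$
This proves the first claim. If $\kappa>0$ and the left side is zero, then $r=0$, and (2) gives $\mathbb P(\hat Y=0)=0$. ∎

In the original proof, group $0$ is split into two regions and group $1$ forms a third. Region $j$ has probability $P_j>0$, and $q$ takes a constant value $Q_j\in(0,1)$ on it. The constraints imposed there include
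$$Q_1<\tfrac12<Q_2,\qquad Q_1+Q_3\ge1,\qquad P_1Q_1+P_2Q_2<P_3Q_1.\tag{3}$$

**Corollary 3.** *For every three-region source satisfying (3), the constant $1$ is the unique most accurate EO classifier, up to almost sure equality.*

*Proof.* Take $m_0=Q_1$ and $m_1=Q_3$. We have $p_1=P_3Q_3$, and (3) gives $p_0/Q_1<P_3$. Hence
$$\kappa=P_3(2Q_3-1)-\frac{p_0}{Q_1}(1-2Q_1)>2P_3(Q_1+Q_3-1)\ge0,$$
and Theorem 2 applies. ∎

We close the section with an explicit source that has both additional properties.

**Example 1.** Let $\mathcal X$ be the essential range of a random vector $S$, with $|\mathcal X|\ge2$. Choose an open ball $B$ centered at one point of $\mathcal X$ whose closure misses another, so that $0<\mathbb P(S\in B)<1$. Let $X$ follow the equal mixture of the laws of $S$ given $S\in B$ and given $S\notin B$. Let $A$ be an independent fair coin, and define $q$ as follows.

| Region | Probability | $q$ |
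|---|---|---|
| $X\in B,\ A=0$ | $1/4$ | $1/3$ |
| $X\notin B,\ A=0$ | $1/4$ | $2/3$ |
| $A=1$ | $1/2$ | $5/6$ |

The laws of $X$ and $S$ have the same null sets, and each value of $(A,Y)$ has probability at least $1/12$ given $X$. So the essential range of the source is $\mathcal X\times\{0,1\}^2$.

Here $p_0=1/4$, $p_1=5/12$ and $\tau=2/3$. The classifier that rejects exactly the first region has accuracy $3/4$, so it is non-trivial. On the other hand, $m_0=1/3$ and $m_1=5/6$ give $\kappa=-1/4+1/3>0$. By Theorem 2, the constant $1$ is the only optimal EO classifier.

## VI. Conclusion and future work

The impossibility theorem of Pinzón et al. follows from one fact: for a noisy copy of the protected feature, with independent non-protected features, equal true positive rates make the prediction independent of the label. The same source shows that the cost of EO can approach $1/2$. For sources with informative features, comparing correct and incorrect rejections replaces the original geometric analysis.

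Both results concern the population distribution. Since Theorem 2 needs lower bounds on $Q$ that hold almost everywhere, a natural next question is which regularity assumptions allow its hypothesis to be checked from a finite sample.
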